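# Composite federated learning with arbitrary regularizers: sharp step sizes for sparsity and low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated algorithm of Zhang, Hu and Johansson increases its proximal parameter during the local updates and extrapolates at the server. We ask which step sizes this design permits when the regularizer is not convex, and determine them up to a universal constant. With server step size at least 1.5, the algorithm converges for every lower semicontinuous regularizer, and no residual remains when gradients are exact. With plain averaging and $\tau$ local updates, the largest admissible effective step size has order $1/L$ for convex regularizers, $1/(L\sqrt{\log\tau})$ for the $\ell_0$ penalty, and $1/(L\log\tau)$ for rank constraints. No regularizer is worse than a rank constraint. We also obtain stochastic rates with linear speedup, and linear convergence under a Polyak–Łojasiewicz condition that covers sparsity constraints.

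*Key words:* composite federated learning; non-convex regularizer; server step size; hard thresholding.

## 1 Introduction

In federated learning (FL), $n$ clients fit a common model while keeping their data local. When the model should be sparse, low-rank or quantized, the training problem takes the form

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

The losses $f_i$ are $L$-smooth, possibly non-convex, and need not resemble each other.

Zhang, Hu and Johansson [1] proposed a drift-corrected algorithm for (1). A client takes $\tau$ steps of size $\eta$, uses the proximal parameter $t\eta$ after $t$ steps, and uploads its model *before* the proximal map is applied. The server extrapolates by a factor $\eta_g$ and uses the proximal parameter $\gamma:=\eta_g\tau\eta$. Their analysis assumes that $g$ is convex with subgradients bounded by $B_g$, that $\gamma L\le 1/10$, and that $\eta_g\ge\max\{1.5,\sqrt{n/8}\}$. It leaves a residual proportional to $B_g^2$.

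The algorithm can be run just as well with hard thresholding or a truncated singular value decomposition. These maps are discontinuous, so a client may leave a model at which the server remains. This raises a question: *which triples $(\eta,\eta_g,\tau)$ make the algorithm converge for every regularizer?*

The answer depends on how closely the local proximal parameters approach that of the server. Define

$$H:=\sum_{t=1}^{\tau-1}\frac{\eta}{\gamma-t\eta}=\sum_{t=1}^{\tau-1}\frac1{\eta_g\tau-t}, \tag{2}$$

with $H:=\infty$ if $\eta_g\le1-1/\tau$. For $\eta_g=1$, $H$ is a harmonic number. For $\eta_g>1$, comparison with an integral gives $H\le\ln\frac{\eta_g}{\eta_g-1}$.

### 1.1 Related work

**Convex and weakly convex regularizers.** The algorithm of [1] combines drift correction, as in Scaffold [2], with averaging before the proximal map, as in FedDA [3]. FedCEF [4] adds compression and momentum but retains the $B_g$ residual. FedCanon [5] allows weakly convex $g$ with bounded subgradients.

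The closest results are FedNMap [6] and REC-FedDyn [7]. They obtain exact convergence with different algorithms, and [6] proves linear speedup. Both require $g$ to be $\rho$-weakly convex, and their bounds deteriorate with $\rho$. This excludes the $\ell_0$ penalty and every non-convex constraint set.

**Other non-convex regularizers.** Compact smooth submanifolds are treated in [8]. Federated hard thresholding [9] and matching pursuit [10] converge up to residuals that depend on the heterogeneity. Without local updates, proximal gradient methods are known to handle arbitrary lower semicontinuous $g$ [11, 12].

We borrow three ideas. Momentum can replace large batches [13]. A proximal point has a global quadratic minorant of $g$, the fact behind proximal hulls [14, Chapter 1]. Hard thresholding behaves well under a relaxed sparsity level [15, 16].

### 1.2 Contributions

With exact gradients, the algorithm of [1] drives $\operatorname{dist}(0,\partial F)$ to zero for every lower semicontinuous regularizer if $\gamma L(1+H)\le1/10$. It can fail if $\gamma L(1+H)>10$, already for a rank-one constraint on $2\times2$ matrices. For plain averaging, $\eta_g=1$, we obtain the following worst-case thresholds.

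| Regularizer | Largest admissible $\gamma L$ |
|---|---|
| convex | $\Theta(1)$ |
| $\ell_0$ penalty | $\Theta(1/\sqrt{\log\tau})$ |
| rank constraint | $\Theta(1/\log\tau)$ |
| arbitrary | $\Theta(1/\log\tau)$ |

The step sizes of [1] lie in the convergent region, so convexity, bounded subgradients and the $B_g$ residual can all be removed without changing the algorithm. With server momentum, we also extend linear speedup from weakly convex to arbitrary regularizers.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\partial$ for the Fréchet subdifferential, and $C$ for universal constants. The set-valued proximal map is $P_\lambda(y):=\operatorname{argmin}_z\{\lambda g(z)+\frac12\|z-y\|^2\}$. Our $\gamma$ is denoted $\tilde\eta$ in [1].

## 2 The algorithm

### 2.1 Per-client implementation

Start from $\bar x^1$ and $c_i^1=0$. In round $r$, all parties use the same model $x^r\in P_\gamma(\bar x^r)$. Client $i$ sets $z^r_{i,0}=\hat z^r_{i,0}=x^r$ and computes

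$$\hat z^r_{i,t+1}=\hat z^r_{i,t}-\eta\,(G^r_{i,t}+c_i^r),\qquad z^r_{i,t+1}\in P_{(t+1)\eta}(\hat z^r_{i,t+1}) \tag{3}$$

for $0\le t<\tau$, where $G^r_{i,t}$ is a mini-batch gradient of $f_i$ at $z^r_{i,t}$. Any measurable selections are allowed. The point $z^r_{i,\tau}$ is never used and need not be computed.

Put $v_i^r:=\frac1\tau\sum_{t<\tau}G^r_{i,t}$ and $v^r:=\frac1n\sum_iv_i^r$. Each client uploads $\hat z^r_{i,\tau}$, and the round ends with

$$\bar x^{r+1}=x^r-\gamma m^r,\qquad c_i^{r+1}=\frac{x^r-\bar x^{r+1}}{\gamma}-v_i^r. \tag{4}$$

Here $m^1=v^1$ and $m^r=(1-\beta)m^{r-1}+\beta v^r$, with $\beta\in(0,1]$. The server recovers $v^r$ from the uploads, since it knows the mean correction: zero in the first round and $m^{r-1}-v^{r-1}$ afterwards. One vector travels in each direction per client and round.

**The case $\beta=1$ is exactly Algorithm 1 of [1].** Smaller $\beta$ serves only to reduce sampling noise.

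### 2.2 The intuition behind the step-size condition

**1) Extrapolation replaces convexity.** Let $s^r:=(\bar x^r-x^r)/\gamma$. Since $x^r$ solves its proximal problem globally,

$$g(z)\ge g(x^r)+\langle s^r,z-x^r\rangle-\frac1{2\gamma}\|z-x^r\|^2\quad\text{for all }z. \tag{5}$$

The local proximal problem at step $t$ adds curvature $1/(t\eta)$. This exceeds the negative curvature in (5) as long as $t\eta<\gamma$.

**2) The correction cancels the subgradient.** With $w^r:=(x^r-x^{r+1})/\gamma$, equation (4) gives

$$c_i^r+s^r=w^{r-1}-v_i^{r-1}\qquad(r\ge2). \tag{6}$$

After the first round, the size of $s^r$ therefore plays no role in the drift.

**3) Sparsity and low rank respond differently.** As $t\eta$ approaches $\gamma$, a spectral gap can close, and a small perturbation rotates a singular vector further at every step. A thresholded coordinate can only jump by about the threshold. This difference produces $H$ for rank and $\sqrt H$ for sparsity.

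## 3 Analysis

**Assumption 3.1.** The function $g$ is proper and lower semicontinuous, $F^\star:=\inf F>-\infty$, and the proximal sets used by the algorithm are nonempty.

If $\nabla f$ is $L$-Lipschitz, nonemptiness follows from the other conditions for all proximal parameters below $1/L$.

**Assumption 3.2.** Each $f_i$ is $C^1$. There is a norm $\|\cdot\|_\circ\le\|\cdot\|$ such that, for all $x,y\in\operatorname{dom}g$ and $p\in\mathbb R^d$,

$$\langle p,x-y\rangle\le\|p\|_\circ\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_\circ\le L\|x-y\|,$$

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

Losses with $L$-Lipschitz gradients satisfy this with $\|\cdot\|_\circ=\|\cdot\|$. A different norm is used only in Corollary 3.7.

**Assumption 3.3.** Given all earlier samples, the errors $\xi^r_{i,t}:=G^r_{i,t}-\nabla f_i(z^r_{i,t})$ are independent across clients, have mean zero, and have second moment at most $\sigma^2/b$.

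Let $\Lambda$ be any of the following values that applies:

$$\Lambda=\begin{cases}2H&\text{for any }g,\\ 6\sqrt H&\text{if }g=\vartheta\|\cdot\|_0\text{ with }\vartheta>0,\text{ and }\eta_g\ge1,\\ 1/\eta_g&\text{if }g\text{ is convex.}\end{cases} \tag{7}$$

Our step-size condition is

$$\gamma L\le\beta/10,\qquad \theta:=\gamma L\Lambda\le0.22. \tag{8}$$

If $\eta_g\ge1.5$, then $H\le\ln3<1.1$, so the first inequality implies the second with $\Lambda=2H$.

By (5), the vector $p^r:=\nabla f(x^r)+s^r$ belongs to $\partial F(x^r)$, and we use it to measure stationarity. Set $\nu^2:=\sigma^2/(\tau b)$, $\zeta^2:=\frac1n\sum_i\|\nabla f_i(x^1)+s^1\|_\circ^2$, and

$$\Omega:=\frac\gamma\beta\Big(\theta^2\zeta^2+\big(\theta^2+\tfrac1n\big)\nu^2\Big),\qquad \mathcal E:=\Big(\frac\beta n+\theta^2\Big)\nu^2.$$

**Theorem 3.4 (General non-convex case).** *Under Assumptions 3.1–3.3 and (8),*

$$\frac1R\sum_{r=1}^R\mathbb E\|p^{r+1}\|_\circ^2\le C\left(\frac{F(x^1)-F^\star+\Omega}{\gamma R}+\mathcal E\right).$$

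With exact gradients, $\mathcal E=0$. Then $\sum_r\|p^r\|_\circ^2<\infty$, and hence $\operatorname{dist}(0,\partial F(x^r))\to0$. For convex $g$, nonexpansiveness shows that $\|p^r\|$ bounds the gradient mapping used in [1]. The theorem thus explains why the experiments in [1] show no $B_g$ residual.

**Remark 3.5 (Linear speedup).** Let $\eta_g\ge\max\{1.5,\sqrt{n/8}\}$ and $\gamma=\beta/(10L)$. Then $H\le3/\eta_g$, so $\Lambda=2H$ gives $\theta^2\le3\beta^2/n$. Put $V:=\sigma^2/(n\tau b)$ and $A:=L(F(x^1)-F^\star)+V$. With $\beta=\min\{1,\sqrt{A/(RV)}\}$, Theorem 3.4 gives

$$\frac1R\sum_{r=1}^R\mathbb E\|p^{r+1}\|_\circ^2\le C\left(\sqrt{\frac{A\sigma^2}{n\tau bR}}+\frac{A+\zeta^2/n}{R}\right).$$

When $V\le L(F(x^1)-F^\star)$, this is the rate of [6] with $L+\rho$ replaced by $L$, up to the initialization term. It holds without weak convexity.

**Theorem 3.6 (PL case).** *In the setting of Theorem 3.4, suppose that $0<\mu\le L$ and $F^\circ\in\mathbb R$ satisfy*

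$$2\mu\,(F(x)-F^\circ)\le\|\nabla f(x)+s\|_\circ^2\quad\text{whenever }x\in P_\gamma(x+\gamma s). \tag{9}$$

*Then*

$$\mathbb EF(x^{R+1})-F^\circ\le\Big(1+\frac{\mu\gamma}{1500}\Big)^{-R}\big(F(x^1)-F^\circ+C\Omega\big)+\frac{C\mathcal E}{\mu}.$$

For convex $g$, the proximal PL inequality implies (9) with the Euclidean norm and $F^\circ=F^\star$. Allowing other values of $F^\circ$ covers sparsity constraints.

**Corollary 3.7 (Federated hard thresholding).** *Let $g$ be the indicator of the $k$-sparse vectors, and let $\|p\|_\circ$ be the Euclidean norm of the $2k$ largest entries of $p$ in magnitude. Assume Assumptions 3.1–3.3 and (8). Suppose that a $k_0$-sparse vector $x^\circ$ and some $\mu\in(0,L]$ satisfy*

$$f(x^\circ)\ge f(x)+\langle\nabla f(x),x^\circ-x\rangle+\mu\|x^\circ-x\|^2\quad\text{for all $k$-sparse }x.$$

*If $k\ge k_0/(\mu\gamma)^2$, then Theorem 3.6 holds with $F^\circ=f(x^\circ)$.*

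Smoothness is needed only between sparse vectors, and restricted strong convexity only for the average loss. Heterogeneity affects only the geometrically decaying term.

## 4 Sharpness of the step sizes

In the following theorem, $n=2$, gradients are exact and $L$-Lipschitz, and Assumption 3.1 holds. We say that the algorithm *stalls* if $x^r=x^1$ for every $r$ although $0\notin\partial F(x^1)$.

**Theorem 4.1.** *In each of the following cases, there are losses and an initial point for which the algorithm stalls, for every $\beta$.*

1. *$\gamma LH>2$, and $g$ is the indicator of the $2\times2$ matrices of rank at most one.*
2. *$\eta_g=1$, $\tau\ge16$, $\gamma L\sqrt{\ln\tau}\ge1100$, and $g=\vartheta\|\cdot\|_0$ on $\mathbb R^{2\tau^2+1}$, for any $\vartheta>0$.*
3. *$(\tau-1)\eta L>2$ and $g=0$.*

*Moreover, if $\beta=1$ and $\gamma L(1+H)>10$, there is a rank-constrained instance with $\inf_r\operatorname{dist}(0,\partial F(x^r))>0$.*

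Together with Theorem 3.4, this proves all thresholds in Section 1.2. Case 1 includes $H=\infty$: when $\eta_g\le1-1/\tau$, no positive step size works for all regularizers.

The examples do not rely on tie-breaking, since every proximal problem that is used has a unique solution. The two clients make mirror-image excursions from the global model. Their correction terms exchange these excursions every round, while the average seen by the server never changes.

## 5 Conclusions

Server extrapolation in the algorithm of [1] makes convexity of the regularizer unnecessary. The largest effective step size that works for all regularizers has order $1/(L(1+H))$. Rank constraints attain this limit, whereas under plain averaging the $\ell_0$ penalty costs only the square root of the logarithmic factor.

The sharpness results concern this algorithm and worst-case initial points, and the constants are not optimized. We do not show that the noise term is sharp, or that local updates outperform a proportionally larger batch.

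## A Appendix

### A.1 Two preliminary lemmas

The first lemma bounds the excursion of one client in one round.

**Lemma A.1.** *Let $\Lambda<\infty$ be as in (7), and let $x\in P_\gamma(x+\gamma s)$. Given vectors $\delta_l,\xi_l$ for $0\le l<\tau$, put $u_t:=\sum_{l<t}(\delta_l+\xi_l)$ and let $z_t\in P_{t\eta}(x+t\eta s-\eta u_t)$. Define $\xi^*$ coordinatewise by $\xi^*_j:=\max_{t\le\tau}|\sum_{l<t}\xi_{l,j}|$. Then*

$$\sum_{t=1}^{\tau-1}\|z_t-x\|\le\Lambda\gamma Q,\qquad Q:=\sum_{l<\tau}\|\delta_l\|_\circ+\|\xi^*\|.$$

*Proof.* Note that $\|u_t\|_\circ\le Q$.

*Arbitrary $g$.* Comparing $z_t$ with $x$ in the local proximal problem gives

$$g(z_t)+\frac{\|z_t-x\|^2}{2t\eta}-\langle s,z_t-x\rangle+\frac1t\langle u_t,z_t-x\rangle\le g(x).$$

Combining this with (5) for the pair $(x,s)$ yields

$$\frac12\Big(\frac1{t\eta}-\frac1\gamma\Big)\|z_t-x\|^2\le\frac Qt\|z_t-x\|.$$

Hence $\|z_t-x\|\le2\gamma Q/(\eta_g\tau-t)$, and summing gives $2H\gamma Q$.

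*Convex $g$.* Here $P_{t\eta}(x+t\eta s)=\{x\}$. Firm nonexpansiveness gives $\|z_t-x\|^2\le\eta\langle u_t,x-z_t\rangle$. Thus $\|z_t-x\|\le\eta Q$, and the sum is at most $\gamma Q/\eta_g$.

*The $\ell_0$ penalty.* Since $\operatorname{dom}g=\mathbb R^d$, the two norms coincide. Put $T:=\sqrt{2\gamma\vartheta}$ and $M_j:=\eta\max_t|u_{t,j}|$, so that $\|M\|\le\eta Q$. For each coordinate $j$, either $|x_j|\ge T$ and $s_j=0$, or $x_j=0$ and $\gamma|s_j|\le T$.

Fix $t$ and let $\omega:=t\eta/\gamma<1$. The local threshold is $\sqrt\omega\,T$. If $x_j$ and $z_{t,j}$ are both zero or both nonzero, then $|z_{t,j}-x_j|\le M_j$. Otherwise, either $T\le|x_j|\le\sqrt\omega\,T+M_j$, or $\sqrt\omega\,T\le|z_{t,j}|\le\omega T+M_j$. In both of these cases,

$$|z_{t,j}-x_j|\le\sqrt\omega\,T+M_j,\qquad M_j\ge\sqrt\omega\,(1-\sqrt\omega)\,T.$$

For $\omega\le1/4$, this gives $|z_{t,j}-x_j|\le3M_j$. For $\omega>1/4$, it gives $M_j\ge(1-\omega)T/3$, that is,

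$$k_t:=\eta_g\tau-t\ \le\ K_j:=3\eta_g\tau M_j/T.$$

Therefore $|z_{t,j}-x_j|\le3M_j+y_{t,j}$ in all cases, where $y_{t,j}:=T\,\mathbf 1\{k_t\le K_j\}$.

Since $k_t\ge\tau-t$, at most $K_j$ indices $t$ satisfy $k_t\le K_j$. Hence $\sum_tk_ty_{t,j}^2\le T^2K_j^2$, and Cauchy–Schwarz gives

$$\sum_t\|y_t\|\le\sqrt H\Big(\sum_tk_t\|y_t\|^2\Big)^{1/2}\le3\sqrt H\,\eta_g\tau\|M\|\le3\sqrt H\gamma Q.$$

Finally, $(\tau-1)\eta/\gamma\le\min\{1,H\}\le\sqrt H$, so $3(\tau-1)\|M\|\le3\sqrt H\gamma Q$ as well. ∎

The second lemma is a weighted descent inequality that serves both convergence theorems.

**Lemma A.2.** *Under the hypotheses of Theorem 3.4, for $1\le q\le1+\beta/1000$,*

$$\sum_{r=1}^Rq^{2r}\,\mathbb E\Big[F(x^{r+1})-F(x^r)+\frac{\gamma}{3000}\|p^{r+1}\|_\circ^2\Big]\le C\Big(\Omega+\gamma\mathcal E\sum_{r=1}^Rq^{2r}\Big).$$

*Proof.* Define

$$D_i^r:=\frac L\tau\sum_{t<\tau}\|z^r_{i,t}-x^r\|,\qquad D^r:=\Big(\frac1n\sum_i\mathbb E(D_i^r)^2\Big)^{1/2},\qquad W^r:=(\mathbb E\|w^r\|^2)^{1/2},$$

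with $D^0=W^0=0$. Let $e^r:=m^r-\nabla f(x^r)$.

*Step 1: client drift.* Apply Lemma A.1 with $\xi_l=\xi^r_{i,l}$ and $\delta_l=\nabla f_i(z^r_{i,l})+c_i^r+s^r$. For $r\ge2$, identity (6) gives

$$\begin{aligned}\delta_l={}&w^{r-1}+[\nabla f_i(z^r_{i,l})-\nabla f_i(x^r)]+[\nabla f_i(x^r)-\nabla f_i(x^{r-1})]\\&+\frac1\tau\sum_{t<\tau}[\nabla f_i(x^{r-1})-\nabla f_i(z^{r-1}_{i,t})]-\frac1\tau\sum_{t<\tau}\xi^{r-1}_{i,t}.\end{aligned}$$

Consequently,

$$D_i^r\le\theta\Big[(1+\gamma L)\|w^{r-1}\|+D_i^r+D_i^{r-1}+\Big\|\frac1\tau\sum_t\xi^{r-1}_{i,t}\Big\|+\frac{\|\xi^*\|}\tau\Big]. \tag{10}$$

For $r=1$, the bracket is replaced by $\|\nabla f_i(x^1)+s^1\|_\circ+D_i^1+\|\xi^*\|/\tau$. Doob's $L^2$ inequality in each coordinate gives $\mathbb E\|\xi^*\|^2\le4\tau^2\nu^2$. By Minkowski's inequality,

$$D^r\le\theta\big[(1+\gamma L)W^{r-1}+D^r+D^{r-1}+3\nu+\zeta\,\mathbf 1\{r=1\}\big]. \tag{11}$$

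*Step 2: server descent.* Compare $x^{r+1}$ with $x^r$ in the server's proximal problem and use Assumption 3.2:

$$F(x^{r+1})\le F(x^r)-\frac\gamma2(1-\gamma L)\|w^r\|^2+\gamma\|e^r\|_\circ\|w^r\|. \tag{12}$$

Since $s^{r+1}=w^r-m^r$, we also have

$$\|p^{r+1}\|_\circ\le(1+\gamma L)\|w^r\|+\|e^r\|_\circ. \tag{13}$$

*Step 3: server error.* Let $\bar\xi^r:=\frac1{n\tau}\sum_{i,t}\xi^r_{i,t}$. These vectors are martingale differences with $\mathbb E\|\bar\xi^r\|^2\le\nu^2/n$. Moreover, $\|v^r-\nabla f(x^r)-\bar\xi^r\|_\circ\le\frac1n\sum_iD_i^r$. For $r\ge2$,

$$e^r=(1-\beta)\big(e^{r-1}+\nabla f(x^{r-1})-\nabla f(x^r)\big)+\beta\big(v^r-\nabla f(x^r)\big).$$

Together with (10), (12), $\theta<1$ and $F\ge F^\star$, this shows by induction that all moments used here are finite.

Put $\tilde e^1:=e^1$ and $\tilde e^r:=(1-\beta)\tilde e^{r-1}+\beta\bar\xi^r$. Let $N^r$ and $B^r$ be the root mean squares of $\|\tilde e^r\|_\circ$ and $\|e^r-\tilde e^r\|_\circ$, with $B^0=0$. Then

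$$N^r\le(1-\beta)^{r-1}\big(D^1+\nu/\sqrt n\big)+\nu\sqrt{\beta/n}, \tag{14}$$

$$B^r\le(1-\beta)\big(B^{r-1}+\gamma LW^{r-1}\big)+\beta D^r. \tag{15}$$

*Step 4: summation.* For a sequence $a$, write $[a]:=(\sum_{r=1}^Rq^{2r}(a^r)^2)^{1/2}$. Delaying a sequence by one round multiplies this norm by at most $q$.

Since $\theta\le0.22$ and $q\le1.001$, we have $\theta q/(1-\theta-\theta q)\le0.394$. Thus (11) gives

$$[D]\le0.394(1+\beta/10)[W]+2\theta\zeta+6\theta\nu[1].$$

Since $1-(1-\beta)q\ge0.999\beta$ and $\gamma L\le\beta/10$, inequality (15) gives

$$[B]\le\big(0.101(1-\beta)+0.395(1+\beta/10)\big)[W]+3\theta\zeta+7\theta\nu[1].$$

With $U:=[N]+3\theta\zeta+7\theta\nu[1]$, it follows that

$$[B+N]\le(0.496-0.05\beta)[W]+U.$$

Take expectations in (12), sum with weights $q^{2r}$, and apply Cauchy–Schwarz. Because $(1-\gamma L)/2\ge0.5-0.05\beta$,

$$\sum_rq^{2r}\,\mathbb E[F(x^{r+1})-F(x^r)]\le\gamma\big(-0.004[W]^2+U[W]\big)\le\gamma\big(-0.002[W]^2+125U^2\big).$$

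By (13),

$$\sum_rq^{2r}\,\mathbb E\|p^{r+1}\|_\circ^2\le(1.6[W]+U)^2\le6[W]^2+2U^2.$$

The left side of the lemma is therefore at most $126\gamma U^2$.

Finally, (11) gives $D^1\le2\theta(\zeta+3\nu)$, and $\sum_rq^{2r}(1-\beta)^{2(r-1)}\le2/\beta$. Hence (14) yields $U^2\le C(\Omega/\gamma+\mathcal E[1]^2)$. ∎

### A.2 Proof of Theorem 3.4

Take $q=1$ in Lemma A.2, telescope, and use $F(x^{R+1})\ge F^\star$. ∎

### A.3 Proofs of Theorem 3.6 and Corollary 3.7

Take $q^2=1+\mu\gamma/1500$, which is admissible because $\mu\gamma\le\beta/10$. Put $\Phi^r:=\mathbb EF(x^r)-F^\circ$. By (9),

$$\frac\gamma{3000}\,\mathbb E\|p^{r+1}\|_\circ^2\ge(q^2-1)\Phi^{r+1}.$$

Lemma A.2 therefore telescopes to

$$q^{2R+2}\Phi^{R+1}-q^2\Phi^1\le C\Omega+C\gamma\mathcal E\,\frac{q^{2R+2}}{q^2-1}.$$

Dividing by $q^{2R+2}$ proves the theorem.

For the corollary we verify (9), using the relative concavity estimate of [16], whose short proof we include. Let $x\in P_\gamma(x+\gamma s)$. Let $S$ be the set of $k$ retained coordinates, and put $T:=\min_{i\in S}|x_i|$, $I:=\operatorname{supp}(x^\circ)\setminus S$ and $j:=|I|$. Then $\gamma\langle s,x^\circ-x\rangle\le T\sqrt j\,\|x^\circ_I\|$, while

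$$\|x^\circ-x\|^2\ge(k-k_0+j)T^2+\|x^\circ_I\|^2\ge2\sqrt{k-k_0+j}\;T\|x^\circ_I\|.$$

Since $j/(k-k_0+j)\le k_0/k\le(\mu\gamma)^2$, we obtain $\langle s,x^\circ-x\rangle\le\frac\mu2\|x^\circ-x\|^2$. Restricted strong convexity now gives

$$f(x)-f(x^\circ)\le\langle\nabla f(x)+s,x-x^\circ\rangle-\frac\mu2\|x-x^\circ\|^2\le\frac{\|\nabla f(x)+s\|_\circ^2}{2\mu}.\qquad∎$$

### A.4 Proof of Theorem 4.1

All three stalling examples use the following mechanism.

**Lemma A.3.** *Let $J$ be a linear isometry with $J^2=I$, and let $g$ and a $C^1$ function $h$ be $J$-invariant. Suppose that $Jx=x$, $Js=s$ and $P_\gamma(x+\gamma s)=\{x\}$. For a vector $\pi$, set*

$$f_1:=h-\langle s+\pi,\cdot\rangle,\qquad f_2:=h-\langle s+J\pi,\cdot\rangle.$$

*Suppose that $z_0=x,z_1,\dots,z_{\tau-1}$ satisfy*

$$P_{t\eta}\Big(x-\eta\sum_{l<t}\nabla f_1(z_l)\Big)=\{z_t\}\quad(1\le t<\tau),\qquad \frac1\tau\sum_{t<\tau}\nabla h(z_t)=J\pi. \tag{16}$$

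*Then, from $\bar x^1=x+\gamma s$, the algorithm has $x^r=x$ for all $r$. It evaluates gradients only at the points $z_t$ and $Jz_t$.*

*Proof.* In round 1, client 1 follows $(z_t)$ and, by symmetry, client 2 follows $(Jz_t)$. Thus $v_1^1=-s-\pi+J\pi$ and $v_2^1=-s+\pi-J\pi$. It follows that $m^1=-s$, $\bar x^2=\bar x^1$, and $c_1^2=-c_2^2=\pi-J\pi$.

Now $\nabla f_1+c_1^2=\nabla f_2$ and $\nabla f_2+c_2^2=\nabla f_1$, so the clients exchange paths in round 2. By (16), $v_1^2=v_2^2=-s$. Hence $m^2=-s$, $\bar x^3=\bar x^1$ and $c_1^3=c_2^3=0$, and the two rounds repeat. ∎

Let $\mathcal B$ be a closed ball that contains all visited points. Adding a multiple of $\operatorname{dist}(\cdot,\mathcal B)^2$ to both losses does not change the run. We use this to make $F$ bounded below.

**Case 1: the rank constraint.** If $H<\infty$, Chebyshev's sum inequality gives

$$\frac1\tau\sum_{t<\tau}\frac{t\eta}{1-t\eta/\gamma}=\frac\gamma\tau\sum_{t=1}^{\tau-1}\frac t{\eta_g\tau-t}\ge\frac{\gamma H}2>\frac1L.$$

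We can therefore choose $\kappa_0<L$ and $0<\rho<1/\max\{\gamma,(\tau-1)\eta\}$ with

$$\frac{\kappa_0}\tau\sum_{t<\tau}\frac{t\eta}{1-t\eta\rho}>1. \tag{17}$$

This is also possible if $H=\infty$, since the sum then diverges as $\rho\uparrow1/((\tau-1)\eta)$.

Let $E_{jk}$ be the matrix units, $X:=E_{12}+E_{21}$, and $a(Z):=(Z_{12}+Z_{21})/2$. Let $J$ change the signs of the off-diagonal entries. Take

$$x=E_{11},\qquad s=\rho E_{22},\qquad \pi=\alpha X,$$

with $\alpha>0$ to be chosen. Since $\gamma\rho<1$, we have $P_\gamma(x+\gamma s)=\{x\}$.

For $\kappa\in[0,\kappa_0]$ and small $\varepsilon\ge0$, set $z_0=x$ and $a_t:=a(z_t)$. For $1\le t<\tau$, let $z_t$ be the best rank-one approximation of

$$Y_t=\begin{pmatrix}1-\eta\varepsilon(\tau-t)&y_t\\y_t&t\eta\rho\end{pmatrix},\qquad y_t:=\eta\sum_{l<t}(\alpha+\kappa a_l).$$

For small $\varepsilon$, the diagonal entries are nonnegative and distinct, so the eigenvalues satisfy $\lambda_+>|\lambda_-|$. Thus $z_t$ is unique and continuous in the parameters. By induction,

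$$a_t=\frac{\lambda_+}{\lambda_+-\lambda_-}\,y_t\ge\frac{y_t}2\ge\frac{t\eta\alpha}2.$$

Write $\bar a:=\frac1\tau\sum_{t<\tau}a_t$. For $\kappa=\kappa_0$, $\varepsilon=0$ and $\alpha\downarrow0$, we have $y_t\to0$ and $a_t/y_t\to1/(1-t\eta\rho)$. By (17) and $y_t\ge t\eta\alpha$, we can fix $\alpha>0$ such that $\kappa_0\bar a>\alpha$. This inequality persists for small $\varepsilon>0$. For each such $\varepsilon$, the intermediate value theorem gives $\kappa\in(0,\kappa_0)$ with

$$\kappa\bar a=\alpha. \tag{18}$$

Choose a smooth even function $\phi$ that equals $\tau-1$ near $0$ and equals $-1$ outside $[-\eta\alpha/4,\eta\alpha/4]$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi'=1$ on an interval containing $(z_t)_{11}$ for all $t$, all $\kappa\in[0,\kappa_0]$ and all small $\varepsilon$. Neither function depends on $\varepsilon$. Define

$$h(Z):=-\kappa\,a(Z)^2+\varepsilon\,\phi(a(Z))\,\psi(Z_{11}).$$

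Then $\nabla h(z_0)=\varepsilon(\tau-1)E_{11}$, and $\nabla h(z_t)=-\kappa a_tX-\varepsilon E_{11}$ for $t\ge1$. The proximal argument in (16) is therefore $Y_t$. By (18), the average of these gradients is $-\alpha X=J\pi$, so Lemma A.3 applies.

The derivative of $F$ at $x$ along the feasible line $\mathbb RE_{11}$ is $\varepsilon(\tau-1)\ne0$. Hence $x$ is not stationary.

The Hessian of $h$ lies between $-(\kappa_0+O(\varepsilon))I$ and $O(\varepsilon)I$. Add $\frac{\kappa_1}2\operatorname{dist}(\cdot,\mathcal B)^2$ to both losses, with $\kappa_0<\kappa_1<L$. This term is convex with $\kappa_1$-Lipschitz gradient. For small $\varepsilon$, the resulting losses are bounded below and have $L$-Lipschitz gradients.

**Case 2: the $\ell_0$ penalty.** Write points as $(a,a',y)\in\mathbb R^{\tau^2}\times\mathbb R^{\tau^2}\times\mathbb R$, and let $J$ exchange $a$ and $a'$. Put $T:=\sqrt{2\gamma\vartheta}$ and $\delta_j:=c/\sqrt j$. Here $c\in[1/4,1/2]$ is chosen so that $(t/\tau)(1+\delta_j)^2\ne1$ for all $t$ and $j$, which excludes ties. Set

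$$s_0:=\frac T\gamma(\mathbf 1-\delta),\qquad \pi_0:=\frac{2T}\gamma\delta,$$

$$x=(0,0,2T),\qquad s=(s_0,s_0,0),\qquad \pi=(\pi_0,0,0).$$

Then $P_\gamma(x+\gamma s)=\{x\}$.

Let $a_t$ be the hard thresholding of $t\eta(s_0+\pi_0)=\frac t\tau T(\mathbf 1+\delta)$ at level $\sqrt{t/\tau}\,T$, with $a_0=0$. The norms $\|a_t\|$ are nondecreasing.

Take $t=\tau-i$ with $1\le i\le\tau/4$. Since $(1-u)(1+u)^2>1$ for $0<u\le1/4$, every coordinate with $\delta_j\ge i/\tau$ survives the thresholding. There are at least $\frac12(\tau/(4i))^2$ such coordinates, each of size at least $T/\sqrt2$. Thus $\|a_{\tau-i}\|\ge T\tau/(8i)$, and

$$\bar a:=\frac1\tau\sum_{t<\tau}\|a_t\|\ge\frac T8\ln\frac\tau4\ge\frac T{16}\ln\tau.$$

On the other hand, $\|\pi_0\|\le\frac T\gamma\sqrt{1+2\ln\tau}\le\frac{2T}\gamma\sqrt{\ln\tau}$. Hence

$$\kappa:=\frac{\|\pi_0\|}{\bar a}\le\frac{32}{\gamma\sqrt{\ln\tau}}<\frac L{34}.$$

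With $e:=\pi_0/\|\pi_0\|$ and $\varrho:=(\|a\|^2+\|a'\|^2)^{1/2}$, define

$$h_0(a,a'):=\frac{\|a\|^2\langle e,a'\rangle+\|a'\|^2\langle e,a\rangle}{\varrho},\qquad h_0(0,0):=0.$$

Each cubic in the numerator has value, gradient and Hessian bounded by $\varrho^3$, $3\varrho^2$ and $6\varrho$. The product rule gives $|h_0|\le2\varrho^2$, $\|\nabla h_0\|\le8\varrho$ and, away from the origin, $\|\nabla^2h_0\|_{\rm op}\le28$. So $\nabla h_0$ is $28$-Lipschitz. Also, $\nabla h_0(a,0)=(0,\|a\|e)$.

Choose a radial $\phi\in C_c^\infty$ that equals $1$ near the origin and equals one negative constant near all nonzero points $(a_t,0)$. Choose this constant so that $\sum_{t<\tau}\phi(a_t,0)=0$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi'=1$ on $[T,3T]$, and let

$$h(a,a',y):=\kappa h_0(a,a')+\varepsilon\,\phi(a,a')\,\psi(y).$$

For $y\in[T,3T]$,

$$\nabla h(a_t,0,y)=\Big(0,\ \frac{\|a_t\|}{\bar a}\pi_0,\ \varepsilon\phi(a_t,0)\Big). \tag{19}$$

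We check by induction that the path in (16) has the form $z_t=(a_t,0,y_t)$.

- The first block of the proximal argument is $t\eta(s_0+\pi_0)$, which is thresholded to $a_t$.
- The second block is $\frac t\tau T(\mathbf 1-(1+2\alpha_t)\delta)$, where $\alpha_t:=\sum_{l<t}\|a_l\|/(t\bar a)$. Monotonicity gives $\alpha_t\in[0,1]$. Every entry therefore has magnitude below $\frac t\tau T$ and is thresholded to zero.
- The last coordinate is $2T+O(\varepsilon)$ and is retained.

The average of (19) is $(0,\pi_0,0)=J\pi$, so Lemma A.3 applies. The derivative of $F$ at $x$ in the last coordinate is $\varepsilon\ne0$, so $x$ is not stationary.

Adding $3\kappa\operatorname{dist}(\cdot,\mathcal B)^2$ makes both losses bounded below. Their gradients then have Lipschitz constant $34\kappa+O(\varepsilon)$, which is at most $L$ for small $\varepsilon$.

**Case 3: $g=0$.** Repeat Case 1 with $\rho=0$ and $z_t=Y_t$, so that $a_t=y_t$. Condition (17) becomes $\kappa_0(\tau-1)\eta>2$, which holds for some $\kappa_0<L$.

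**The final assertion.** Suppose that $\beta=1$ and $\gamma L(1+H)>10$. If $\gamma LH>2$, Case 1 applies. Otherwise $\gamma L>8$ and $(\tau-1)\eta L\le\gamma LH\le2$.

Take the rank constraint, $f_1=f_2=\frac L4\|Z\|^2$ and $\bar x^1=E_{11}$. The corrections vanish, all iterates lie in $\mathbb RE_{11}$, and

$$x^{r+1}=\Big(1-\frac{\gamma L}{2}\cdot\frac1\tau\sum_{t<\tau}\big(1-\tfrac{\eta L}2\big)^t\Big)x^r.$$

By Bernoulli's inequality, the average over $t$ is at least $1/2$. The multiplier is therefore below $-1$, and $\operatorname{dist}(0,\partial F(x^r))\ge\frac L2\|x^r\|\ge\frac L2$ for all $r$. ∎
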